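# Chain Graph Interpretations and Their Relations under Smooth Changes of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs are commonly read under the Lauritzen-Wermuth-Frydenberg (LWF), the Andersson-Madigan-Perlman (AMP) or the multivariate regression (MVR) interpretation. The known conditions for translating between these keep the variables fixed. In this paper a translation may replace real-valued variables by features, through any continuously differentiable map that has full row rank at some point. The same map must take every regular Gaussian distribution that is Markovian with respect to the first graph to a distribution that is Markovian with respect to the second.

We prove that the interpretations then fall into two groups. If the second graph is a LWF chain graph, for instance a Bayesian network, the map can always be replaced by a selection of the original variables. If it is an AMP or MVR chain graph this is false, and deciding whether a map exists is complete for the existential theory of the reals. In no interpretation can a map save edges. It follows that, for any two different interpretations, there are graphs with $n$ nodes and $O(n)$ edges in the first that need $\Omega(n^2)$ edges in the second, whichever $n$ such features are used. The proofs rest on a complete criterion for the conditional independences that a chain graph implies among linear features.

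**Keywords:** Chain graphs, Markov equivalence, change of variables, Meek's conjecture, existential theory of the reals.

## 1. Introduction

Chain graphs (CGs) generalize Bayesian networks (BNs) by allowing symmetric edges next to the directed ones. Their three main readings are the LWF [8, 11], the AMP [1] and the MVR [3] interpretations. Sonntag and Peña [19] studied how these relate. Together with a result of Andersson et al. [1], their conditions say, for five of the six directions, when a CG has an exact translation into another interpretation. They also showed that Meek's conjecture, which describes the inclusion of models by graph operations, fails for MVR CGs.

Behind these results lies the question of whether one interpretation can do the work of another. A comparison over fixed variables answers only part of it, because the modeller chooses the variables as well as the graph. A model that has no sparse BN over the measured variables might have one over suitable sums, contrasts or nonlinear features. There are reasons to expect this. Any single Gaussian distribution becomes a product distribution in suitable coordinates. Moreover, Peña [16] showed that every AMP CG is a marginal of a LWF CG with deterministic nodes once its error terms are made into variables. Both constructions depend on the unknown parameters, however. In this paper we determine what can be achieved by a transformation that does not.

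The closest earlier work comes from two directions. Draisma, Kuhnt and Zwiernik [4] and Draisma and Zwiernik [5] found the invertible linear maps that take a Gaussian model to itself, for undirected graphs resp. CGs without flags. In causal representation learning, Zhang et al. [21] showed that sufficiently varied distributions determine the sparsest undirected graph over all smooth coordinate systems. Their argument essentially contains the case of our Theorem 3 where the target graph is undirected and the map is invertible. Ng et al. [13] recover a directed graph under additive or heteroscedastic noise assumptions. These two papers need only finitely many distributions, whereas we use the whole Gaussian model. On the other hand, we allow any two CGs, of any density and in any interpretations, and maps that reduce the dimension. We also assume nothing about the distribution of the features beyond the Markov property.

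We call a smooth map of full rank that takes the Gaussian model of a CG $G$ into the model of a CG $H$ a *recoding* (Definition 1). Our contributions are the following:

- A necessary and sufficient condition for a CG to imply a conditional independence among linearly independent linear features.
- A proof that every recoding into a LWF CG, and hence into a BN, can be replaced by a selection of the original variables.
- A proof that recodings neither save edges nor create new exact translations, in any interpretation, together with quadratic lower bounds for all six directions of translation.
- A proof that recodings into AMP and MVR CGs are strictly more powerful than selections, and that their existence is $\exists\mathbb R$-complete to decide.

Section 2 fixes the notation. Section 3 treats independences between features, Section 4 translations and Section 5 Meek's conjecture. Section 6 concludes. The proofs for Sections 3, 4 and 5 are collected in Appendices A, B and C.

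## 2. Notation

A *LWF* or *AMP CG* has directed and undirected edges, while a *MVR CG* has directed and bidirected edges. None of them has a semi-directed cycle. Undirected and bidirected edges are called *non-directed*, and the *components* of a CG are the maximal sets connected by such edges. We write $P\perp_G Q\mid L$ for separation in $G$ under its own interpretation (see [19, Section 2]). The set of all these statements is $I(G)$, and the set of edges is $E(G)$.

Throughout, $G$ is a CG over a set $V$ of $n$ nodes and $H$ is a CG over a set $W$ of $m\le n$ nodes. Their interpretations are arbitrary unless stated. All random variables are real-valued, and *Gaussian* means Gaussian with any mean and a positive definite covariance matrix. A vector $X$ is *Markovian* w.r.t. $G$ if $P\perp_G Q\mid L$ implies $X_P\perp X_Q\mid X_L$, and *faithful* to $G$ if the converse also holds. The covariance matrices of the Gaussian vectors that are Markovian w.r.t. $G$ form the set $\mathcal M(G)$.

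Let $K_1,\dots,K_s$ be the components of $H$, ordered s.t. all directed edges point forward. Put $F_k=K_1\cup\dots\cup K_k$ and $F_0=\emptyset$. For distinct nodes $a\in K_k$ and $b\in F_k$ define

$$
C(a,b)=C(b,a)=\begin{cases}F_k\setminus\{a,b\}&\text{if $H$ is LWF, or if $H$ is AMP and } b\in K_k,\\ F_{k-1}\setminus\{b\}&\text{otherwise.}\end{cases}
$$

We use three standard facts.

**(F1)** A Gaussian vector $Y$ is Markovian w.r.t. $H$ iff $Y_a\perp Y_b\mid Y_{C(a,b)}$ for all non-adjacent $a$ and $b$ [1, 8, 20].

**(F2)** Equivalently, let $B_k$ and $\Lambda_k$ be the coefficient matrix and the residual covariance matrix in the regression of $Y_{K_k}$ on $Y_{F_{k-1}}$. Missing directed edges are zeros of $\Lambda_k^{-1}B_k$ (LWF) or of $B_k$ (AMP, MVR). Missing non-directed edges are zeros of $\Lambda_k^{-1}$ (LWF, AMP) or of $\Lambda_k$ (MVR). Hence $\mathcal M(H)$ is homeomorphic to a convex open set of dimension $m+|E(H)|$. Within the positive definite matrices it is defined by polynomial equations.

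**(F3)** Every CG has a faithful Gaussian vector [12, 14, 18].

For a matrix $A$, we denote by $A[F,J]$ the submatrix with rows $F$ and columns $J$. The unit vectors are $e_a$. The *support* of a vector is the set of its non-zero positions.

**Definition 1. Recoding**
A recoding from $G$ to $H$ is a continuously differentiable map $\varphi:\mathbb R^V\to\mathbb R^W$ s.t.

1. the Jacobian of $\varphi$ has rank $m$ at some point, and
2. $\varphi(X)$ is Markovian w.r.t. $H$ for every Gaussian $X$ that is Markovian w.r.t. $G$.

**Definition 2. Selection**
A selection from $G$ to $H$ is an injection $\pi:W\to V$ s.t. $\pi(I(H))\subseteq I(G)$.

The first condition in Definition 1 excludes degenerate features such as constants, and every diffeomorphism satisfies it. In the second, $\varphi(X)$ need not be Gaussian. Every selection gives the recoding $x\mapsto(x_{\pi(a)})_{a\in W}$. An example of a different kind is $(x_1,x_2,x_3)\mapsto(x_1,x_2,x_3+x_1x_2)$, which is a recoding from the BN $1\to3\leftarrow2$ to itself.

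## 3. Independences between features

By (F3), the three separation criteria find all the independences that a CG implies among its own variables. Our first result is that they also account for all those it implies among linear features.

**Theorem 1.** *Let $A$ be a matrix with linearly independent rows, partitioned into sets $S$, $T$ and $C$ with $S,T\neq\emptyset$. Let $Y=AX$. The following are equivalent.*

*(a) $Y_S\perp Y_T\mid Y_C$ for every Gaussian $X$ that is Markovian w.r.t. $G$.*

*(b) $Y_S\perp Y_T\mid Y_C$ for every $X$ that is Markovian w.r.t. $G$.*

*(c) There are a separation $P\perp_G Q\mid L$ and linear maps $f,g$ s.t., identically in $X$, the vectors $Y_C$ and $(X_L,f(X_P),g(X_Q))$ are linear functions of each other, $Y_S$ is a linear function of $(X_P,Y_C)$, and $Y_T$ is a linear function of $(X_Q,Y_C)$.*

Thus the conditioning features must reveal a separator exactly, and whatever else they reveal must split between its two sides. As an example, take $1\to2\to3\to4$. Then $X_1\perp X_4\mid(X_1+X_2,X_3)$ is implied, with $P=\{1,2\}$, $L=\{3\}$ and $Q=\{4\}$. The statement $X_1\perp X_4\mid X_2+X_3$ is not implied, since $L$ would have to be empty.

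The next theorem reduces nonlinear recodings to linear ones.

**Theorem 2.** *Let $\varphi$ be a recoding from $G$ to $H$, and let $A$ be its Jacobian at a point where the rank is $m$. Then $AX$ is Markovian w.r.t. $H$ for every $X$, Gaussian or not, that is Markovian w.r.t. $G$.*

In particular, the same pairs of CGs would admit recodings if Definition 1 referred to all Markovian distributions.

## 4. Translations with recodings

The translations in [1, 19] use the identity map and ask for $I(H)=I(G)$. When no such $H$ exists, one has to accept $I(H)\subseteq I(G)$ and pay with extra edges. We now ask what a recoding adds in either situation. Table 1 summarizes the answers of this section and the next.

| Interpretation of $H$ | A recoding implies a selection | A recoding can save edges | Deciding if a recoding exists |
|---|---|---|---|
| LWF | Yes | No | NP-complete |
| AMP | No | No | $\exists\mathbb R$-complete |
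| MVR | No | No | $\exists\mathbb R$-complete |

Table 1: Recodings from a CG $G$, whose interpretation is unrestricted, to a CG $H$.

**Theorem 3.** *Let $G$ be a CG in any interpretation and let $H$ be a LWF CG. There is a recoding from $G$ to $H$ iff there is a selection from $G$ to $H$.*

Hence any BN or LWF structure that $m$ features have throughout the model is already a structure of $m$ of the original variables, with the very same graph. Section 5 shows that this fails for the other two interpretations. For them, however, it is enough to rewire the directed edges.

**Theorem 4.** *Let $H$ be an AMP or MVR CG, and assume that there is a recoding from $G$ to $H$. Then there is a CG $H'$ in the interpretation of $H$, over $m$ of the nodes of $G$, s.t. $I(H')\subseteq I(G)$ and $|E(H')|=|E(H)|$. Moreover, the components of $H$ and $H'$ can be paired s.t. paired components are isomorphic and have equally many incoming edges.*

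For exact translations the three interpretations behave alike.

**Theorem 5.** *Let $m=n$, and assume that there is a recoding from $G$ to $H$. Then $|E(H)|\ge|E(G)|$. If equality holds, then $\pi(I(H))=I(G)$ for some bijection $\pi$.*

So recodings exist in both directions iff the two CGs represent the same independence model up to the names of the nodes. Every condition in [19, Table 1] therefore remains necessary and sufficient when the variables may be changed. When exact translation is impossible, the price can be of the largest possible order.

**Theorem 6.** *For every ordered pair of different interpretations there are CGs $G$ in the first, with $n$ arbitrarily large and $O(n)$ edges, for which the following holds. Every CG $H$ in the second interpretation that has $n$ nodes and admits a recoding from $G$ has $\Omega(n^2)$ edges.*

## 5. Extension of Meek's conjecture to recodings

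Meek's conjecture says that every inclusion $I(H)\subseteq I(G)$ is witnessed by a sequence of edge additions and moves within Markov equivalence classes that leads from $G$ to $H$. It is true for BNs [2]. It is also true for LWF CGs, where the moves can be taken to be feasible splits and mergings [17]. It is false for AMP CGs [15] and MVR CGs [19]. Combining Theorem 3 with [17] shows that, for LWF CGs, the same operations describe all recodings.

**Corollary 7.** *Let $G$ and $H$ be LWF CGs with $m=n$. There is a recoding from $G$ to $H$ iff, after renaming its nodes, $G$ can be turned into $H$ through a sequence of LWF CGs by edge additions, feasible splits and feasible mergings.*

We next show that Theorem 3 fails for AMP and MVR CGs. We use CGs with complete components, on which these two interpretations agree by (F2).

Let $G$ have the complete component $\{1,2,3\}$ and four more nodes, with the edges $s_i\to i$, $i\to t_i$ and $s_i\to t_i$ for $i=1,3$. Keep the four extra variables and put

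$$Y_1=X_1+X_2,\qquad Y_2=X_1+X_2+X_3,\qquad Y_3=X_2+X_3 .$$

Then $X_1=Y_2-Y_3$ and $X_3=Y_2-Y_1$. Substituting in the regressions of (F2) shows that this is a recoding to the CG $H$ that has the same components and the directed edges

$$s_1\to 1,2,t_1,\qquad s_3\to 2,3,t_3,\qquad 2,3\to t_1,\qquad 1,2\to t_3 .$$

Two nodes can be separated iff they are non-adjacent. A selection would therefore embed the skeleton of $G$, which has two disjoint triangles, in that of $H$. But all triangles of $H$ contain node 2, since the rest of $H$ is bipartite with parts $\{1,s_3,t_1\}$ and $\{3,s_1,t_3\}$. Hence there is no selection.

One could hope to cover such examples by adding further graph operations. The next theorem gives an obstruction. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of a system of polynomial equations with integer coefficients. It contains NP.

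**Theorem 8.** *Deciding whether there is a recoding from $G$ to $H$ is NP-complete when $H$ ranges over LWF CGs. It is $\exists\mathbb R$-complete when $H$ ranges over AMP CGs, and when it ranges over MVR CGs. The last two statements hold even if $G$ and $H$ have the same interpretation, the same nodes and complete components.*

Unless $\mathrm{NP}=\exists\mathbb R$, there is thus no analogue of Corollary 7 for AMP or MVR CGs that uses polynomially many steps, each checkable in polynomial time. The proof also gives pairs of such CGs that admit a linear recoding, but none with rational coefficients.

## 6. Summary and conclusion

We have compared the CG interpretations when a translation may change the variables by a fixed smooth map of full rank. The differences between them survive: no new exact translations appear, no edges are saved, and each direction can cost quadratically many edges. For LWF targets, including BNs, such a map achieves nothing that a selection of variables does not. For AMP and MVR targets, its existence is as hard to decide as the solvability of polynomial equations. This is the same division as for Meek's conjecture.

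Our proofs use real-valued variables in an essential way, and we do not know whether Theorem 3 has an analogue for finite state spaces. We have also not given a graphical condition for exact translation from LWF to AMP CGs, the case left open in [19]. Theorem 5 shows only that recodings do not affect that condition.

## Appendix A: Lemmas and proofs for Section 3

In Lemmas 9 and 10, $A$ is a matrix with linearly independent rows indexed by a set $F$, and with columns $c_v$, $v\in V$. We write $\langle J\rangle$ for the span of the columns in $J$. We call $J$ a *basis* if $A[F,J]$ is square and invertible.

**Lemma 9.** *Let $S,T\subseteq F$ be disjoint and non-empty. Assume that $Y=AX$ satisfies $Y_S\perp Y_T\mid Y_{F\setminus(S\cup T)}$ for every Gaussian $X$ that is Markovian w.r.t. $G$. Then the nodes with non-zero columns can be partitioned into sets $P$, $Q$ and $L$ s.t.*

1. *$\mathbb R^F=\langle P\rangle\oplus\langle Q\rangle\oplus\langle L\rangle$, and the columns in $L$ are linearly independent,*
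2. *$e_a\in\langle P\rangle$ for $a\in S$, and $e_b\in\langle Q\rangle$ for $b\in T$,*
3. *$P\perp_G Q\mid L$.*

*Proof.* Let $\Sigma$ be the covariance matrix of a Gaussian vector faithful to $G$. For every positive diagonal matrix $D$ we have $D\Sigma D\in\mathcal M(G)$. Put

$$\Theta_D=(AD\Sigma DA^\top)^{-1}.$$

Call $\alpha,\beta\in\mathbb R^F$ *orthogonal* if $\alpha^\top\Theta_D\beta=0$ for all such $D$. By assumption, $e_a$ and $e_b$ are orthogonal for $a\in S$ and $b\in T$. Choose a maximal pair of mutually orthogonal subspaces $\mathcal A\supseteq\{e_a:a\in S\}$ and $\mathcal B\supseteq\{e_b:b\in T\}$. Since $\Theta_D$ is positive definite, $\mathcal A\cap\mathcal B=0$. Let $P$ resp. $Q$ consist of the nodes whose columns are non-zero and lie in $\mathcal A$ resp. $\mathcal B$. Let $L$ consist of the other nodes with non-zero columns.

*Claim. For each $v\in L$, some hyperplane through the origin contains $\mathcal A$, $\mathcal B$ and all columns other than $c_v$.*

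By maximality there are $\alpha_0\in\mathcal A$ and $\beta_0\in\mathcal B$, neither of which is orthogonal to $c_v$. Both $\alpha_0^\top\Theta_Dc_v$ and $\beta_0^\top\Theta_Dc_v$ are non-zero rational functions of $D$. Fix a $D$ at which neither vanishes, and let $X$ be Gaussian with mean zero and covariance matrix $D\Sigma D$.

Multiplying $A$ and all vectors of $\mathbb R^F$ by the same invertible matrix does not change the numbers $\alpha^\top\Theta_D\beta$. We may therefore assume that $c_v$ is the first unit vector. Then $AX=(Z+X_v,Y')$, where $Z$ and $Y'$ are linear in the variables other than $X_v$.

Now multiply $D_{vv}$ by $t>0$, and call the resulting concentration matrix $\Theta(t)$. This replaces $Z+X_v$ by $Z+tX_v$ and leaves $Y'$ unchanged. Let $\gamma(t)$ be the coefficient vector and $q(t)$ the residual variance in the regression of $Z+tX_v$ on $Y'$. Then $\gamma$ is affine in $t$, and $q$ is a quadratic polynomial with leading coefficient $\operatorname{Var}(X_v\mid Y')>0$. For $\alpha=(\alpha_1,\alpha')$ put $\ell_\alpha(t)=\alpha_1-\gamma(t)^\top\alpha'$. Block inversion gives

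$$\alpha^\top\Theta(t)\beta=\alpha'^\top\operatorname{Cov}(Y')^{-1}\beta'+\frac{\ell_\alpha(t)\,\ell_\beta(t)}{q(t)} .$$

Taking $\beta=c_v$ and $t=1$ shows that $\ell_{\alpha_0}$ and $\ell_{\beta_0}$ are non-zero polynomials. Orthogonality shows that

$$\ell_\alpha\ell_\beta\text{ is a constant multiple of }q\quad\text{for all }\alpha\in\mathcal A,\ \beta\in\mathcal B. \tag{1}$$

Applied to $\alpha_0$ and $\beta_0$, this factors $q$ into real linear factors. So $q$ has a real root $t_0$, which means that $Z+t_0X_v$ is a linear combination of the entries of $Y'$. Comparing the coefficients of $X_v$ gives $t_0=0$. After a further row operation we may thus assume that $Z=0$. All columns other than $c_v$ then have first entry zero.

We now have $\gamma(0)=0$, and $q$ is a multiple of $t^2$. For any $\alpha\in\mathcal A$, (1) with $\beta=\beta_0$ shows that $\ell_\alpha$ is a possibly zero multiple of $t$. Hence $\alpha_1=\ell_\alpha(0)=0$. The same argument applies to $\mathcal B$, and the claim follows.

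The columns span $\mathbb R^F$, so the hyperplane for $v$ does not contain $c_v$. Therefore the columns in $L$ are linearly independent modulo $\langle P\cup Q\rangle$, and the hyperplanes intersect in $\langle P\cup Q\rangle$. This gives $\mathcal A\oplus\mathcal B\subseteq\langle P\rangle\oplus\langle Q\rangle$. Hence $\mathcal A=\langle P\rangle$ and $\mathcal B=\langle Q\rangle$, which proves 1 and 2.

For 3, let $i\in P$ and $j\in Q$. By 1 there is a basis $J$ that contains $i$ and $j$, and it must contain $L$. Let the entries of $D$ be one on $J$ and tend to zero elsewhere. For $v,w\in J$, the number $c_v^\top\Theta_Dc_w$ then tends to the $(v,w)$ entry of $\Sigma[J,J]^{-1}$. This matrix therefore vanishes on $(J\cap P)\times(J\cap Q)$. So $X_{J\cap P}\perp X_{J\cap Q}\mid X_L$ under $\Sigma$, and in particular $\operatorname{Cov}(X_i,X_j\mid X_L)=0$. Since $i$ and $j$ were arbitrary, $X_P\perp X_Q\mid X_L$ under $\Sigma$. Faithfulness gives 3. □

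**Lemma 10.** *In the setting of Lemma 9 the following hold.*

1. *If $L\subseteq J\subseteq P\cup Q\cup L$, then $i\perp_G j\mid J\setminus\{i,j\}$ for all $i\in P$ and $j\in Q$. This applies to every basis $J$.*
2. *If $a\in S$ and $Ax=e_a$, then the equation remains true when the entries of $x$ outside $P$ are set to zero. In particular, for every basis $J$, column $a$ of $A[F,J]^{-1}$ is supported in $P$. The same holds for $T$ and $Q$.*

*Proof.* The first statement follows from $P\perp_G Q\mid L$ by decomposition and weak union. The others follow from the direct sum in Lemma 9. □

**Proof of Theorem 1.** Clearly (b) implies (a). Assume (c). The independence $X_P\perp X_Q\mid X_L$ persists when we also condition on $f(X_P)$ and $g(X_Q)$. Hence $X_P\perp X_Q\mid Y_C$, which gives (b).

Assume (a), and take $P$, $Q$ and $L$ from Lemma 9. Write each linear functional $\lambda$ on $\mathbb R^F$ as $\lambda_P+\lambda_Q+\lambda_L$, where each term agrees with $\lambda$ on its own summand and vanishes on the other two. The forms $\lambda_P(Y)$, $\lambda_Q(Y)$ and $\lambda_L(Y)$ involve only $X_P$, $X_Q$ and $X_L$ respectively. Every linear form in $X_L$ arises in this way, because the columns in $L$ are independent.

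A form $\lambda(Y)$ is a linear function of $Y_C$ iff $\lambda(e_a)=0$ for all $a\in S\cup T$. By Lemma 9(2), $\lambda_L$ always has this property. Moreover, $\lambda_P$ has it iff $\lambda(e_a)=0$ for all $a\in S$, and $\lambda_Q$ has it iff $\lambda(e_b)=0$ for all $b\in T$. The span of $Y_C$ is therefore the sum of the span of $X_L$, a space of forms in $X_P$ and a space of forms in $X_Q$. This defines $f$ and $g$.

Finally, if $\lambda(Y)=Y_a$ with $a\in S$, then $\lambda_Q(Y)$ and $\lambda_L(Y)$ are linear functions of $Y_C$. So $Y_a$ is a linear function of $(X_P,Y_C)$. The argument for $T$ is symmetric. □

**Proof of Theorem 2.** Let $x$ be the point in question. Append $n-m$ linear coordinates to $\varphi$ to obtain a map $\psi$ whose Jacobian $\tilde A$ at $x$ is invertible. On some neighbourhood $O$ of $x$, the map $\psi$ has a continuously differentiable inverse $\chi$.

Let $X$ be Gaussian with density $p$ and Markovian w.r.t. $G$. For $\varepsilon>0$ put $Y^\varepsilon=(\psi(x+\varepsilon X)-\psi(x))/\varepsilon$. Restricted to the event $x+\varepsilon X\in O$, the law of $Y^\varepsilon$ has the density

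$$y\mapsto p\!\left(\frac{\chi(\psi(x)+\varepsilon y)-x}{\varepsilon}\right)\left|\det\chi'(\psi(x)+\varepsilon y)\right|,$$

taken to be zero where $\chi$ is undefined. As $\varepsilon\to0$ this converges pointwise to the density of $\tilde AX$, and the probability of the event tends to one. By Scheffé's lemma, $Y^\varepsilon\to\tilde AX$ in total variation.

The vector $x+\varepsilon X$ is Gaussian and Markovian w.r.t. $G$, so the first $m$ coordinates of $Y^\varepsilon$ are Markovian w.r.t. $H$. A conditional independence that holds along a sequence of distributions also holds in its total variation limit [10]. Hence $AX$ is Markovian w.r.t. $H$. Theorem 1, applied to each separation in $H$, extends this to non-Gaussian $X$. □

## Appendix B: Proofs for Section 4

By Theorem 2 we may assume that the recoding is given by a matrix $A$ of rank $m$. We write $A_k=A[F_k,V]$.

**Proof of Theorem 3.** Every selection gives a recoding, so we only need to construct a selection from $A$.

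Say that a non-adjacent pair $\{a,b\}$ of $H$ has *level* $k$ if $k$ is the least index with $a,b\in F_k$. By (F1), Lemma 9 applies to $A_k$ with $S=\{a\}$ and $T=\{b\}$. Denote the resulting sets $P$ and $Q$ by $P_{ab}$ and $P_{ba}$. We will find an injection $\pi$ s.t.

(i) $\pi(F_k)$ is a basis for $A_k$ for every $k$, and

(ii) $\pi(a)\in P_{ab}$ for every $a$ and every $b$ not adjacent to $a$.

This suffices. Lemma 10(1) then gives $\pi(a)\perp_G\pi(b)\mid\pi(C(a,b))$ for all non-adjacent pairs. If $X$ is Gaussian and faithful to $G$, then $(X_{\pi(a)})_{a\in W}$ is Markovian w.r.t. $H$ by (F1), and so $\pi$ is a selection.

First we construct one vector for each node. Let $a\in K_h$, and start from any $x$ with $Ax=e_a$. Go through the levels $k=s,s-1,\dots,h$ in this order. At level $k$, for each pair $\{a,b\}$ of that level, set the entries of $x$ outside $P_{ab}$ to zero. By Lemma 10(2), these steps preserve the equation $A_kx=e_a$. If $k>h$, dropping rows gives $A_{k-1}x=e_a$, as needed for the next level. Every pair containing $a$ has level at least $h$. We therefore end with a vector $x^a$ that satisfies $A_hx^a=e_a$ and is supported in all the sets $P_{ab}$.

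Secondly we choose $\pi$ by Gaussian elimination. Number the nodes of $H$ as $1,\dots,m$, following the order of the components. Assume that $J=\{\pi(1),\dots,\pi(a-1)\}$ has been chosen and is a basis for the first $a-1$ rows of $A$. Subtract a combination of these rows from row $a$ to obtain a row $\rho$ that vanishes on $J$. The first $a-1$ rows annihilate $x^a$, so $\rho x^a=1$. We can thus choose $\pi(a)$ in the support of both $\rho$ and $x^a$.

Since $\rho_{\pi(a)}\neq0$, the node $\pi(a)$ is not in $J$, and $J\cup\{\pi(a)\}$ is a basis for the first $a$ rows. This gives (i). Since $x^a_{\pi(a)}\ne0$, we also get (ii). □

**Proof of Theorem 4.** Choose $\emptyset=J_0\subset J_1\subset\dots\subset J_s$ s.t. $J_k$ is a basis for $A_k$. The sets $K'_k=J_k\setminus J_{k-1}$ will be the components of $H'$. Let $N_k$ be the Schur complement of $A[F_{k-1},J_{k-1}]$ in $A[F_k,J_k]$. It is invertible. By expanding the determinants of $N_k$ and $N_k^{-1}$, we find bijections $\sigma,\tau:K_k\to K'_k$ with

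$$(N_k)_{a,\sigma(a)}\ne0\quad\text{and}\quad(N_k^{-1})_{\tau(a),a}\neq0\qquad\text{for all }a\in K_k.$$

*Directed edges.* Let $a\in K_k$ have $d$ parents. The matrix $A[F_{k-1}\cup\{a\},J_{k-1}\cup\{\sigma(a)\}]$ has an inverse $B$, and $B_{\sigma(a),a}=1/(N_k)_{a,\sigma(a)}\ne0$. Let $b\in F_{k-1}$ be a non-parent of $a$. By (F1), Lemma 10 applies to the rows $F_{k-1}\cup\{a\}$ with $S=\{a\}$ and $T=\{b\}$. So every $j$ in the support of column $b$ of $B$ lies in $J_{k-1}$ and satisfies

$$\sigma(a)\perp_G j\mid J_{k-1}\setminus\{j\}. \tag{2}$$

The $|F_{k-1}|-d$ columns of the non-parents are linearly independent, so their supports cover at least that many nodes. We can therefore give $\sigma(a)$ exactly $d$ parents in $J_{k-1}$ s.t. (2) holds for all its non-parents in $J_{k-1}$.

*Undirected edges, if $H$ is AMP.* Copy the edges of $K_k$ to $K'_k$ along $\tau$. Let $a,b\in K_k$ be non-adjacent. Since $N_k^{-1}$ is a block of $A[F_k,J_k]^{-1}$, Lemma 10 applied to $A_k$ gives $\tau(a)\perp_G\tau(b)\mid J_k\setminus\{\tau(a),\tau(b)\}$.

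*Bidirected edges, if $H$ is MVR.* Copy the edges along $\sigma$. Let $a,b\in K_k$ be non-adjacent, and apply Lemma 9 to the rows $F_{k-1}\cup\{a,b\}$ with $S=\{a\}$ and $T=\{b\}$. The vectors $e_a$, $e_b$ and $c_j$ for $j\in J_{k-1}$ are a basis of the column space, and each lies in one of the three summands. Hence $L\subseteq J_{k-1}\subseteq P\cup Q\cup L$, and $\langle Q\cup L\rangle$ is spanned by members of this basis other than $e_a$. The coefficient of $e_a$ in $c_{\sigma(a)}$ is $(N_k)_{a,\sigma(a)}\ne0$, so $\sigma(a)\in P$. Likewise $\sigma(b)\in Q$. Lemma 10(1) gives $\sigma(a)\perp_G\sigma(b)\mid J_{k-1}$.

All the statements in (F1) for $H'$ are thus separations in $G$. By (F3), $I(H')\subseteq I(G)$. □

**Proof of Theorem 5.** The map $\Sigma\mapsto A\Sigma A^\top$ is a homeomorphism of the positive definite matrices that takes $\mathcal M(G)$ into $\mathcal M(H)$. By (F2) and invariance of domain, $|E(G)|\le|E(H)|$. Assume equality. The image of $\mathcal M(G)$ is then open and closed in the connected set $\mathcal M(H)$, so $A\mathcal M(G)A^\top=\mathcal M(H)$.

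We now use the Lie algebra method of [4, 5]. The invertible matrices $R$ with $R\mathcal M(G)R^\top=\mathcal M(G)$ form a closed group. Let $\mathfrak g$ be its Lie algebra. It contains the diagonal matrices and is stable under taking brackets with them, so it is spanned by the matrix units $E_{ij}$ that it contains. It is also closed under multiplication, since $E_{ij}E_{jk}$ is either diagonal or equal to $[E_{ij},E_{jk}]$. Thus $\exp(\mathfrak g)$ contains a neighbourhood of the identity in the vector space $\mathfrak g$.

For invertible $R$, the inclusion $R\mathcal M(G)R^\top\subseteq\mathcal M(G)$ is a system of polynomial equations in $R$. These equations hold on that neighbourhood, and hence on all of $\mathfrak g$. By the first paragraph, every invertible $R\in\mathfrak g$ then satisfies $R\mathcal M(G)R^\top=\mathcal M(G)$.

Since $\mathcal M(H)$ is invariant under rescaling, $A^{-1}E_{aa}A\in\mathfrak g$ for all $a\in W$. The $(i,j)$ entry of this matrix is $(A^{-1})_{ia}A_{aj}$. Choose a bijection $\pi$ with $(A^{-1})_{\pi(a),a}\neq0$ for all $a$. Then $A_{aj}\ne0$ implies $E_{\pi(a),j}\in\mathfrak g$. So the invertible matrix whose row $\pi(a)$ is row $a$ of $A$ lies in $\mathfrak g$. This says that $\mathcal M(H)$, renamed by $\pi$, equals $\mathcal M(G)$. By (F3), $\pi(I(H))=I(G)$. □

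**Proof of Theorem 6.** By Theorems 3 and 4 we may assume that $W=V$ and $I(H)\subseteq I(G)$. By (F1) and (F3), two nodes $a$ and $b$ are then adjacent in $H$ unless $a\perp_G b\mid C(a,b)$. Let $u$ be a large integer.

*From AMP to LWF or MVR.* Let $G$ have a centre $c$ with $u$ parents $p_j$ and $u$ neighbours $w_i$. A set that separates two nodes $w_i$ must contain $c$, while a set that separates $w_i$ from $p_j$ must not. Call $w_i\in K_k$ *late* if $c\in F_k$ (for LWF) resp. $c\in F_{k-1}$ (for MVR). In $H$, every late node is adjacent to all the $p_j$, and the remaining $w_i$ are pairwise adjacent. This gives $\Omega(u^2)$ edges.

For the other cases we need a connected undirected graph $U$ with $8u$ nodes and $O(u)$ edges, in which any two disjoint sets of $u$ nodes are joined by an edge. A spanning path together with $300u$ independent random edges has this property with positive probability, since $3^{8u}(31/32)^{300u}<1$. Two consequences follow.

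- Given a set of at least $u$ nodes, fewer than $u$ nodes are neither in it nor adjacent to it.
- Every set of at least $3u$ nodes has a connected subset that misses fewer than $u$ of its nodes. Indeed, one of its connected parts must have at least $u$ nodes, or the parts could be grouped into two non-adjacent sets of at least $u$ nodes each.

*From MVR to LWF or AMP.* Let $G$ be $U$ with all edges bidirected. If some $K_k$ has at least $3u$ nodes, it contains more than $2u$ nodes that form a connected set in $U$, and these are pairwise adjacent in $H$. Otherwise some $F_k$ has between $3u$ and $6u$ nodes. It contains a connected set $S$ of more than $2u$ nodes. More than $u$ nodes outside $F_k$ are adjacent to $S$ in $U$, and each of them is adjacent to all of $S$ in $H$.

*From LWF to MVR.* Let $G=U$, and let $k$ be the first index s.t. $F_k$ contains at least $3u$ nodes of $U$. There is a connected set $S$ of more than $4u$ nodes of $U$ outside $F_{k-1}$. More than $2u$ nodes of $U$ in $F_k$ are in $S$ or adjacent to it. Call this set $S^*$. For $a,b\in S^*$ we have $C(a,b)\subseteq F_{k-1}$, which is disjoint from $S$. So $S^*$ is complete in $H$.

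*From LWF to AMP.* Let $G$ be $U$ together with a new parent $v'\to v$ for each node $v$. Let $K_h$ be the first component of $H$ that contains a node of $U$. No set containing a node of $U$ separates two new nodes in $G$. Hence the new nodes outside $F_{h-1}$ are pairwise adjacent in $H$, and we are done if there are at least $u$ of them.

Otherwise define $k$, $S$ and $S^*$ as in the previous case. More than $3u$ nodes $v\in S$ have $v'\in F_{h-1}$. For such a $v$ and any $w\in S^*$ we have $C(w,v')\subseteq F_{k-1}$. This set does not block a path $v'\to v-\dots-w$ through $S$. So $v'$ and $w$ are adjacent in $H$, which gives more than $6u^2$ edges. □

## Appendix C: Lemmas and proofs for Section 5

The *pattern problem* is the following. Given a finite set $K$ and sets $\mathcal P,\mathcal Q\subseteq K\times K$, decide whether there is an invertible real matrix $A$ s.t. $A_{bi}=0$ for $(b,i)\notin\mathcal P$ and $(A^{-1})_{ib}=0$ for $(b,i)\notin\mathcal Q$.

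**Lemma 11.** *The pattern problem is $\exists\mathbb R$-hard.*

*Proof.* Deciding whether a matroid of rank three is representable over the reals is $\exists\mathbb R$-complete [9]. After removing loops and parallel elements, this asks for a non-zero vector in $\mathbb R^3$ for each point $p$ and each line $\ell$ of the matroid, s.t. the vectors of $\ell$ and $p$ have inner product zero iff $p$ lies on $\ell$.

We first reduce this to a minrank problem. Such problems are known from index coding to capture matroid representation [6]. Ours has a finite set $Z$ and a set $\mathcal N$ of ordered pairs of distinct elements. It asks for $u_z,v_z\in\mathbb R^3$ with

$$u_z^\top v_z=1\ \text{ for } z\in Z,\qquad u_z^\top v_{z'}=0\ \text{ for }(z,z')\in\mathcal N. \tag{3}$$

For each point or line $o$, put three elements $o_1,o_2,o_3$ in $Z$ and their six ordered pairs in $\mathcal N$. This says exactly that their $u$-vectors and $v$-vectors are dual bases. Represent a point $p$ by $v_{p_1}$ and a line $\ell$ by $u_{\ell_1}$.

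If $p$ lies on $\ell$, add $(\ell_1,p_1)$ to $\mathcal N$. If not, add a new element $z$ and the pairs $(p_2,z)$, $(p_3,z)$, $(z,\ell_2)$ and $(z,\ell_3)$. These make $v_z$ a multiple of $v_{p_1}$ and $u_z$ a multiple of $u_{\ell_1}$. So $u_z^\top v_z=1$ can be achieved iff $u_{\ell_1}^\top v_{p_1}\ne0$. Thus (3) is solvable iff the matroid is representable.

Secondly, call an ordered pair of distinct elements of $Z$ *free* if it is not in $\mathcal N$. Let $K$ be the disjoint union of $Z$, $\{1,2,3\}$ and the set of free pairs. For $z\in Z$, allow row $z$ of $A$ to be non-zero only at $1,2,3$ and at the free pairs $(z,\cdot)$. Allow column $z$ of $A^{-1}$ to be non-zero only at $1,2,3$ and at the free pairs $(\cdot,z)$. Impose no other restriction.

Let $u_z$ resp. $v_z$ be the part of this row resp. column at the positions $1,2,3$. The product of row $z$ and column $z'$ is $u_z^\top v_{z'}$, plus one extra term if $(z,z')$ is free. So a solution of the pattern problem solves (3).

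Conversely, given a solution of (3), choose each extra term to cancel $u_z^\top v_{z'}$. This gives a $Z\times K$ matrix $A_0$ and a $K\times Z$ matrix $B_0$ with the allowed supports and $A_0B_0=I$. Append a basis of the left kernel of $B_0$ to the rows of $A_0$. The result is invertible, and the columns $Z$ of its inverse form $B_0$. □

**Lemma 12.** *From an instance of the pattern problem one can construct in polynomial time AMP (or MVR) CGs $G$ and $H$, with the same nodes and complete components, s.t. the instance is solvable iff there is a recoding from $G$ to $H$.*

*Proof.* Let $K=\{1,\dots,N\}$ be a complete component of both graphs. For $i=0,\dots,N$, let each of $S_i$ and $T_i$ consist of two further complete components, with $i+1$ nodes each. We call the components in the sets $S_i$ *sources* and those in the sets $T_i$ *sinks*. Below, an arrow between sets stands for all the edges from the first set to the second. For $1\le i\le N$:

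- both graphs have $S_0\to T_i$ and $S_i\to T_0$,
- $G$ has $S_i\to i$ and $i\to T_i$,
- $H$ has $S_i\to b$ for $(b,i)\in\mathcal P$, and $b\to T_i$ for $(b,i)\in\mathcal Q$.

Let $A$ solve the instance. Replace $X_K$ by $Y_K=AX_K$ and keep the other variables. In the regressions of (F2), $Y_b$ involves $X_{S_i}$ only if $A_{bi}\ne0$. Since $X_i=\sum_b(A^{-1})_{ib}Y_b$, the regression of $X_{T_i}$ involves $Y_b$ only if $(A^{-1})_{ib}\ne0$. The residual covariances are unrestricted, so this is a recoding.

Conversely, let a recoding exist. By Theorem 2 we may take it to be an invertible matrix $R$. Theorem 1 resp. Lemma 10 give the following.

(i) If $a$ and $b$ are separated in $H$ by the empty set, then rows $a$ and $b$ of $R$ have disjoint supports. Any node of one support is separated in $G$ from any node of the other by the empty set.

(ii) If $a$ and $b$ are separated in $H$ by all the other nodes, then columns $a$ and $b$ of $R^{-1}$ have disjoint supports. Any node of one support is separated in $G$ from any node of the other by all the other nodes.

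For a source $S$, let $\hat S$ consist of $S$ and the nodes reached from it by directed paths in $G$. No two nodes of $\hat S$ are separated in $G$ by the empty set. A node of a source lies in exactly one set $\hat S$, and every other node lies in at least two.

Different sources are separated in $H$ by the empty set. By (i), each $\hat S$ therefore meets the row supports of at most one source. The row supports of each source meet at least one $\hat S$, and there are as many sets $\hat S$ as sources. So they meet exactly one. It follows that the rows of each source are supported inside a single source, and that this defines a permutation of the sources.

The rows of $R$ are independent, so the permutation never decreases the size of a source. Hence it preserves sizes. Thus $R[S_i,S_i]$ is invertible for every $i$, and each node of $S_i$ is in the support of some row in $S_i$.

Now let $b\in K$. In $H$, the empty set separates $b$ from $S_0$, and also from $S_i$ if $(b,i)\notin\mathcal P$. By (i), row $b$ of $R$ vanishes on $S_0\cup T_1\cup\dots\cup T_N$, and $R_{bi}=0$ for $(b,i)\notin\mathcal P$.

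For a sink $T$, let $\hat T$ consist of $T$ and its parents in $G$. No two nodes of $\hat T$ are separated in $G$ by all the other nodes. A node of a sink lies in exactly one set $\hat T$, and every other node lies in at least two. In $H$, a node of a sink $T$ is separated by all the other nodes from any node that is neither in $T$ nor a parent of $T$. The same counting, with (ii) in place of (i), shows that each $R^{-1}[T_i,T_i]$ is invertible. By (ii), column $b\in K$ of $R^{-1}$ then vanishes on $T_0\cup S_1\cup\dots\cup S_N$, and $(R^{-1})_{ib}=0$ for $(b,i)\notin\mathcal Q$.

At each node outside $K$, therefore, either all the rows $K$ of $R$ or all the columns $K$ of $R^{-1}$ vanish. Hence $R[K,K]\,R^{-1}[K,K]=I$, and $A=R[K,K]$ solves the instance. □

**Proof of Theorem 8.** Let $H$ be a LWF CG. By Theorem 3 it suffices to guess an injection $\pi$ and check that the $O(m^2)$ statements of (F1), renamed by $\pi$, are separations in $G$. This takes polynomial time, so the problem is in NP. If $G$ is an undirected path and $H$ is an undirected graph with $n$ nodes, a selection exists iff $H$ has a Hamiltonian path. So the problem is NP-hard.

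Let $H$ be an AMP or MVR CG. Hardness follows from Lemmas 11 and 12. For membership we use that a problem is in $\exists\mathbb R$ if it has real certificates that a real RAM can check in polynomial time [7]. By Theorems 1 and 2 we can take as certificate a matrix of rank $m$, together with the sets and linear maps of Theorem 1(c) for each statement in (F1). Checking it needs only linear algebra and separation tests in $G$. □

Finally, the two lemmas turn a rational linear recoding into a rational representation of the matroid. The Perles configuration is a matroid of rank three that is representable over the reals but not over the rationals [22]. Starting from it gives the pairs of CGs mentioned at the end of Section 5.

## Bibliography

[1] S. A. Andersson, D. Madigan, and M. D. Perlman. Alternative Markov Properties for Chain Graphs. *Scandinavian Journal of Statistics*, 28:33–85, 2001.

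[2] D. M. Chickering. Optimal Structure Identification with Greedy Search. *Journal of Machine Learning Research*, 3:507–554, 2002.

[3] D. R. Cox and N. Wermuth. Linear Dependencies Represented by Chain Graphs. *Statistical Science*, 8:204–218, 1993.

[4] J. Draisma, S. Kuhnt, and P. Zwiernik. Groups Acting on Gaussian Graphical Models. *The Annals of Statistics*, 41:1944–1969, 2013.

[5] J. Draisma and P. Zwiernik. Automorphism Groups of Gaussian Chain Graph Models. arXiv:1501.03013, 2015.

[6] S. El Rouayheb, A. Sprintson, and C. Georghiades. On the Index Coding Problem and Its Relation to Network Coding and Matroid Theory. *IEEE Transactions on Information Theory*, 56:3187–3195, 2010.

[7] J. Erickson, I. van der Hoog, and T. Miltzow. Smoothing the Gap Between NP and ∃ℝ. In *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science*, 2020.

[8] M. Frydenberg. The Chain Graph Markov Property. *Scandinavian Journal of Statistics*, 17:333–353, 1990.

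[9] E. J. Kim, A. de Mesmay, and T. Miltzow. Representing Matroids over the Reals is ∃ℝ-complete. *Discrete Mathematics and Theoretical Computer Science*, 26(2):10, 2024.

[10] S. Lauritzen. Total Variation Convergence Preserves Conditional Independence. *Statistics & Probability Letters*, 214:110200, 2024.

[11] S. L. Lauritzen and N. Wermuth. Graphical Models for Associations Between Variables, Some of Which are Qualitative and Some Quantitative. *The Annals of Statistics*, 17:31–57, 1989.

[12] M. Levitz, M. D. Perlman, and D. Madigan. Separation and Completeness Properties for AMP Chain Graph Markov Models. *The Annals of Statistics*, 29:1751–1784, 2001.

[13] I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal Representation Learning from General Environments under Nonparametric Mixing. arXiv:2604.23800, 2026.

[14] J. M. Peña. Faithfulness in Chain Graphs: The Gaussian Case. In *Proceedings of the 14th International Conference on Artificial Intelligence and Statistics*, pages 588–599, 2011.

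[15] J. M. Peña. Learning AMP Chain Graphs under Faithfulness. In *Proceedings of the 6th European Workshop on Probabilistic Graphical Models*, pages 251–258, 2012.

[16] J. M. Peña. Error AMP Chain Graphs. arXiv:1306.6843, 2013.

[17] J. M. Peña, D. Sonntag, and J. Nielsen. An Inclusion Optimal Algorithm for Chain Graph Structure Learning. In *Proceedings of the 17th International Conference on Artificial Intelligence and Statistics*, pages 778–786, 2014.

[18] T. Richardson and P. Spirtes. Ancestral Graph Markov Models. *The Annals of Statistics*, 30:962–1030, 2002.

[19] D. Sonntag and J. M. Peña. Chain Graph Interpretations and Their Relations Revisited. *International Journal of Approximate Reasoning*, 58:39–56, 2015.

[20] N. Wermuth and K. Sadeghi. Sequences of Regressions and Their Independences. *TEST*, 21:215–252, 2012.

[21] K. Zhang, S. Xie, I. Ng, and Y. Zheng. Causal Representation Learning from Multiple Distributions: A General Setting. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.

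[22] G. M. Ziegler. Nonrational Configurations, Polytopes, and Surfaces. *The Mathematical Intelligencer*, 30(3):36–42, 2008.
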